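\documentclass[11pt,journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,mathtools}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks[2]

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\NS}{\mathrm{NS}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\kk}[1]{\lvert #1\rangle\!\rangle}
\newcommand{\bb}[1]{\langle\!\langle #1\rvert}
\newcommand{\RR}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Undecidable Thresholds and the Limits of Semidefinite Programming Bounds for Quantum No-Signalling-Assisted Zero-Error Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Li recently bounded the quantum no-signalling-assisted zero-error capacity \(C_{0,\NS}\) by the logarithm of a multiplicative semidefinite program (SDP) \(\Gamma\). We ask whether a refinement of such a bound can be exact for all channels. Our main theorem constructs channels of fixed, though large, dimension whose capacity is exactly a constant minus a discounted sum along an orbit of a prescribed dynamical system. The system may be any rational quadratic map with two separated branches on a subset of a sphere. Three consequences follow. First, for a fixed integer \(k\) and fixed dimensions, it is undecidable whether a channel with rational Kraus operators has \(C_{0,\NS}\geq k\). Thus no algorithm converts every such channel into an SDP with algebraic data, of any size, whose value is \(2^{C_{0,\NS}}\). Second, along a circle of channels the capacity is continuous and has a dense set of corners. Every formula definable in an o-minimal structure, including every entropic formula with auxiliary systems of bounded dimension, differs from it on a dense open subset of the circle. Third, an SDP whose data have bounded degree in the channel needs size \(\Omega(\log(1/\eps)/\log\log(1/\eps))\) to approximate the capacity within \(\eps\) bits on this circle, and size \(O(\log(1/\eps))\) suffices there.
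\end{abstract}

\begin{IEEEkeywords}
Zero-error capacity, quantum no-signalling correlations, semidefinite programming, undecidability, single-letter formulas.
\end{IEEEkeywords}

\section{Introduction}

Shannon's zero-error capacity \cite{Shannon1956} is defined by a limit over blocklengths, and since the work of Lov\'asz \cite{Lovasz1979} semidefinite programs (SDPs) have been a principal tool for controlling such limits. With no-signalling assistance, this tool is exact in two basic cases. For a classical channel, the assisted capacity is the logarithm of a linear program \cite{CLMW2011}. For a classical--quantum channel, it is the logarithm of an SDP, the semidefinite packing number \cite{DuanWinter2016}. Duan and Winter left the case of general quantum channels open \cite[Sec.~VII]{DuanWinter2016}.

Consider a channel \(\mathcal N:\mathcal L(A)\to\mathcal L(B)\). Write \(K\) for the span of its Kraus operators and \(P\) for the support projection of its Choi operator. Duan and Wang \cite{DuanWang2015} studied the program
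\begin{equation}
\begin{aligned}
\widehat\Upsilon(K)=\max\quad&\Tr S_A\\
\mathrm{s.t.}\quad&0\preceq U_{AB}\preceq S_A\otimes I_B,\\
&\Tr_AU_{AB}\preceq I_B,\\
&(S_A\otimes I_B-U_{AB})P=0.
\end{aligned}
\label{sdp:Upsilon}
\end{equation}
Requiring \(\Tr_AU_{AB}=I_B\) gives the program \(\Upsilon(K)\) of \cite{DuanWinter2016}. Its integer part counts the messages that one channel use carries without error when quantum no-signalling (QNS) correlations are free. Both programs regularize to the capacity \cite[Theorem~8 and Proposition~9]{DuanWang2015}:
\begin{equation}
\Theta_{\NS}(K):=2^{C_{0,\NS}(K)}
=\sup_{n\geq1}\Upsilon(K^{\otimes n})^{1/n}
=\lim_{n\to\infty}\widehat\Upsilon(K^{\otimes n})^{1/n}.
\label{eq:Reg}
\end{equation}

Li and Li \cite{LiLi2026} introduced the program
\begin{equation}
\begin{aligned}
\Gamma(K)=\min\quad&\tfrac12\Tr(T_0+T_1)\\
\mathrm{s.t.}\quad&PX=X,\quad\Tr_BX=I_A,\\
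&\begin{pmatrix}I_A\otimes T_0&X\\X^\dagger&I_A\otimes T_1\end{pmatrix}\succeq0.
\end{aligned}
\label{sdp:Gamma}
\end{equation}
They proved that it is multiplicative and that \(\Theta_{\NS}\leq\Gamma\leq\Sigma^-\), where \(\Sigma^-\) is the simulation bound of Wang and Duan \cite{WangDuan2016}. Their examples show that \(\Gamma\) can exceed \(\Theta_{\NS}\) by a large factor. Those examples are classical--quantum, however, so another SDP is exact on them. It remained possible that enough refinements of \eqref{sdp:Gamma} would give the capacity of every channel.

We show that this cannot happen. The starting point is that the block constraint in \eqref{sdp:Gamma} can be iterated, each step contributing a square root. For a suitable class of channels the infinite iteration is tight, and its steps can be made to follow a prescribed dynamical system. Let \(f\) be a quadratic map with rational coefficients and two separated branches, acting on a subset \(W\) of a sphere, and let \(c\) be a maximum of finitely many rational affine functions. Theorem~\ref{thm:Main} gives channels, with Kraus operators affine in \(w\in W\), such that
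\begin{equation}
C_{0,\NS}(K_w)=k-\frac{1-\beta}{2}\sum_{n\geq0}\beta^n\log_2\bigl(1+\eta\,c(f^n(w))\bigr)
\label{eq:Main}
\end{equation}
for constants \(k\in\mathbb N\) and \(\beta,\eta\in(0,1)\).

If \(f\) simulates a universal counter machine, we obtain channels of fixed dimension with rational Kraus operators and
\[
C_{0,\NS}(K_n)=k-\tfrac12\,\beta^{\,T(n)}\log_2(1+\eta),
\]
where \(T(n)\leq\infty\) is the running time on input \(n\). So the question whether \(C_{0,\NS}\geq k\) is undecidable (Theorem~\ref{thm:Halting}). Consequently, let \(\Psi\geq\Theta_{\NS}\) be the value of an SDP with algebraic data that some algorithm produces from the channel. Whatever its size, \(\Theta_{\NS}(K_n)<2^k\leq\Psi(K_n)\) for infinitely many \(n\) (Corollary~\ref{cor:NoSDP}).

If \(f\) doubles an angle, we obtain a circle of channels on which the capacity has a dense set of corners. This excludes every single-letter formula in the sense of Section~\ref{subsec:Facts}, even on an arbitrarily short arc (Theorem~\ref{thm:Corners}). For this circle we also determine, up to a doubly logarithmic factor, how large an SDP with data of bounded degree must be to reach a given accuracy (Theorem~\ref{thm:Size}).

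These results concern exact values and high precision. They do not say that the capacity is hard to approximate; indeed \eqref{eq:Main} converges geometrically. The dimensions are very large, and we have not tried to reduce them.

Undecidability is known for one-shot entanglement-assisted zero-error communication \cite{BMZ2026,DouglasMghirbi2026}, and Xiao proved that the quantum capacity is uncomputable when the dimensions are part of the input \cite{Xiao2026}. In our setting the dimensions are fixed and every blocklength is governed by an SDP. The joint spectral radius is an earlier example of an approximable growth rate with an undecidable threshold \cite{BlondelTsitsiklis2000}. O-minimality was used in \cite{MIMO2026} to exclude exact expressions for the capacity of a one-bit MIMO channel.

The construction borrows several ideas. Lemma~\ref{lem:Step} adapts the tensorization argument for \(\Gamma\) and the proof of \(\Sigma^-\leq\Gamma^2\) in \cite{LiLi2026}. Our codes use correlated diagonal inputs, which Cheng and Berta used to prove superadditivity of the Petz--R\'enyi channel information \cite{ChengBerta2026}. Boldrin and Montrucchio showed that a strongly discounted concave program can have any prescribed smooth map as its optimal policy \cite{BoldrinMontrucchio1986}. Section~\ref{sec:Encoding} proves a result of that kind when the discount factor and the form of the constraints are dictated by \eqref{sdp:Upsilon}. Storing data by contraction and expansion goes back to work such as \cite{Moore1990,KCG1994}.

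Section~\ref{sec:Prelim} lists notation and standard facts. Section~\ref{sec:Exact} evaluates the capacity of a class of channels, Section~\ref{sec:Encoding} proves \eqref{eq:Main}, and Section~\ref{sec:Limits} derives the three consequences.

\section{Preliminaries}
\label{sec:Prelim}

\subsection{Notation}

The input space has a fixed orthonormal basis, to which the word ``diagonal'' refers. We put \(\kk E:=\sum_x|x\rangle\otimes E|x\rangle\), so that \(P\) projects onto \(\{\kk E:E\in K\}\). For diagonal \(S\),
\[
(S\otimes I)\kk E=\kk{ES},\qquad
\Tr_A\kk E\bb F=EF^\dagger,\qquad
\Tr_B\kk E\bb F=(F^\dagger E)^{\mathsf T}.
\]
Tensor factors are reordered without comment. For real vectors, \(|\cdot|\) is the Euclidean norm, \(\|\cdot\|_\infty\) is the maximum norm, and \(\one\) is the all-ones vector. A linear form is identified with its coefficient vector. A polynomial is called rational if its coefficients are rational.

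\subsection{Facts from Real Geometry and Computability}
\label{subsec:Facts}

We use five standard results.

\begin{itemize}
\item[(F1)] A positive semidefinite rational quadratic form is a sum of squares of rational linear forms. This follows by completing squares and applying Lagrange's four-square theorem.
\item[(F2)] The first-order theory of the real field is decidable \cite{Tarski1951}. In particular, the value of an SDP with algebraic data can be compared exactly with a rational number.
\item[(F3)] There is a two-counter machine for which it is undecidable, given \(n\), whether it halts from the counter values \((n,0)\) \cite[Ch.~14]{Minsky1967}.
\item[(F4)] A real function on an interval that is definable in an o-minimal expansion of the real field is continuously differentiable outside a finite set \cite[Ch.~7]{vandenDries1998}. The real field with the exponential function is o-minimal \cite{Wilkie1996}.
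\item[(F5)] A set \(\{p_1\geq0,\ldots,p_l\geq0\}\subseteq\RR^n\), where the degrees of the polynomials \(p_i\) sum to \(\Delta\), has at most \((\Delta+2)^n\) connected components \cite[Theorem~3]{Milnor1964}.
\end{itemize}

We call a real-valued channel parameter a \emph{single-letter formula} if, for each pair of dimensions, it is a function of the Choi operator that is definable, with real parameters, in some o-minimal expansion of the real field. By (F4), this includes every expression built in finitely many steps from arithmetic, eigenvalues, \(\exp\), \(\log\), and suprema or infima over finitely many real variables under constraints of the same kind. Thus it includes nested optimizations of von Neumann or R\'enyi quantities over auxiliary systems of bounded dimension. It also includes every finite-valued SDP whose size depends only on the dimensions and whose data are semialgebraic in the channel, such as \(\Gamma\) and \(\Sigma^-\).

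\section{A Class of Channels with Exactly Known Capacity}
\label{sec:Exact}

\subsection{An Iterable Form of the Bound \texorpdfstring{$\Gamma$}{Gamma}}

We free the upper-left block and the partial trace in \eqref{sdp:Gamma}.

\begin{lemma}\label{lem:Step}
Let \(T\) be a density operator on \(B\), and suppose that
\[
PX=X,\qquad
\begin{pmatrix}F&X\\X^\dagger&I_A\otimes T\end{pmatrix}\succeq0.
\]
Put \(H:=\Tr_BX\) and \(H':=\Tr_BF\). Then every feasible pair \((S,U)\) for \(\widehat\Upsilon(K^{\otimes n})\) satisfies
\[
|\Tr SH^{\otimes n}|^2\leq\Tr S(H')^{\otimes n}.
\]
\end{lemma}

\begin{IEEEproof}
The block matrix formed from \(F^{\otimes n},X^{\otimes n},T^{\otimes n}\) is a principal submatrix of the \(n\)th tensor power of the given one. So the hypotheses pass to \(K^{\otimes n}\), and we may take \(n=1\).

The last constraint in \eqref{sdp:Upsilon} gives \(\Tr SH=\Tr(S\otimes I)PX=\Tr UX\). Applying the positive functional \(\Tr(U\,\cdot)\) to each block yields a positive semidefinite \(2\times2\) matrix. Hence
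\[
|\Tr UX|^2\leq\Tr(UF)\,\Tr\bigl(U(I_A\otimes T)\bigr)\leq\Tr SH',
\]
where we used \(U\preceq S\otimes I\) and \(\Tr_AU\preceq I\).
\end{IEEEproof}

\subsection{Codes from Sums of Tensor Powers}

Call a basis \((E_\kappa)\) of \(K\) \emph{column-orthogonal} if \(E_\kappa^\dagger E_{\kappa'}\) has zero diagonal whenever \(\kappa\neq\kappa'\). For positive definite diagonal \(S,S'\), put
\[
\mathcal M(S,S'):=\sum_\kappa\frac{E_\kappa S^2E_\kappa^\dagger}{\Tr E_\kappa S'E_\kappa^\dagger}.
\]

\begin{lemma}\label{lem:Codes}
Let \(K\) have a column-orthogonal basis. If positive definite diagonal operators \(S_0,S_1,\ldots\) satisfy \(\mathcal M(S_j,S_{j+1})\preceq I_B\) and \(S_{j+1}\preceq16S_j\) for all \(j\), then \(\Theta_{\NS}(K)\geq\Tr S_0\).
\end{lemma}

\begin{IEEEproof}
For positive definite diagonal \(S\), the vectors \(\kk{E_\kappa S^{1/2}}\) are mutually orthogonal. Let \(\Pi\) project onto their span, and set \(U:=(S^{1/2}\otimes I)\Pi(S^{1/2}\otimes I)\). Then
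\[
0\preceq U\preceq S\otimes I,\qquad UP=(S\otimes I)P,\qquad\Tr_AU=\mathcal M(S,S).
\]
Thus \(\mathcal M(S,S)\preceq I\) implies \(\widehat\Upsilon(K)\geq\Tr S\). The product basis of \(K^{\otimes n}\) is column-orthogonal too, so the same holds for its map \(\mathcal M_n\).

Fix \(J\). Put \(\widetilde S_j:=16^{-2^{j-J}}S_j\) for \(0\leq j\leq J\), and \(\widetilde S_{J+1}:=\widetilde S_J\). Then \(\mathcal M(\widetilde S_j,\widetilde S_{j+1})\preceq I\) for all \(j\leq J\). For \(j<J\) the scalar factors cancel, and for \(j=J\) we use \(\mathcal M(S_J,S_J)\preceq16\,\mathcal M(S_J,S_{J+1})\). Now let
\[
S:=\frac1{(J+1)^2}\sum_{j=0}^J\widetilde S_j^{\otimes n}.
\]
Cauchy--Schwarz gives \(S^2\preceq(J+1)^{-3}\sum_{j\leq J}(\widetilde S_j^2)^{\otimes n}\). Also \(S\succeq(J+1)^{-2}\widetilde S_{j+1}^{\otimes n}\) for each \(j\leq J\). Therefore
\[
\mathcal M_n(S,S)\preceq\frac1{J+1}\sum_{j=0}^J\mathcal M(\widetilde S_j,\widetilde S_{j+1})^{\otimes n}\preceq I,
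\]
and \(\widehat\Upsilon(K^{\otimes n})\geq(J+1)^{-2}(\Tr\widetilde S_0)^n\). Let \(n\to\infty\) in \eqref{eq:Reg}, and then let \(J\to\infty\).
\end{IEEEproof}

\subsection{Ratio Systems and Their Channels}
\label{subsec:Ratio}

\begin{definition}\label{def:Ratio}
A \emph{ratio system} consists of finite sets \(\mathcal X,\mathcal Y,\mathcal I\), a map \(i\mapsto y(i)\) from \(\mathcal I\) to \(\mathcal Y\), and numbers \(\alpha_{ix}\in\RR\) and \(b_{ix}>0\). For positive vectors \(s,t\in\RR^{\mathcal X}\), put
\[
q_i(s):=\sum_x\alpha_{ix}^2s_x^2,\quad
\ell_i(t):=\sum_xb_{ix}t_x,\quad
g_y(s,t):=\sum_{i:\,y(i)=y}\frac{q_i(s)}{\ell_i(t)},\quad
g:=\max_yg_y.
\]
When \(g(s,t)>0\), a pair \((h,h')\) is \emph{tangent at} \((s,t)\) if some probability vector \(\sigma\), supported on \(\{y:g_y(s,t)=g(s,t)\}\), satisfies
\begin{equation}
g(s,t)\,h=\frac12\sum_y\sigma_y\nabla_sg_y(s,t),\qquad
g(s,t)\,h'=-\sum_y\sigma_y\nabla_tg_y(s,t).
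\label{eq:Tangent}
\end{equation}
\end{definition}

Both vectors of a tangent pair are nonnegative, and \(\langle h,s\rangle=\langle h',t\rangle=1\) by homogeneity.

We attach a channel to a ratio system. Put \(R:=|\mathcal I||\mathcal X|\) and fix a bijection \(o:\mathcal I\times\mathcal X\to\mathbb Z_R\). Choose \(M>0\) and vectors \(\varphi_{ix}\) in a common space \(\RR^d\) with
\begin{equation}
\alpha_{ix}^2+|\varphi_{ix}|^2=Mb_{ix}.
\label{eq:Private}
\end{equation}
Let \(N:=\lceil64M\rceil\). The input basis vectors are \(|x,\omega\rangle\), where \(x\in\mathcal X\) and \(\omega=(r,u,\varsigma)\in\mathbb Z_R\times\mathbb Z_N\times\{\pm1\}\). The output space is \(B_1\oplus B_2\oplus B_3\), where
\[
B_1:=\mathbb C^{\mathcal Y\times\mathbb Z_R},\qquad
B_2:=\mathbb C^{\mathcal I\times\mathcal X\times\mathbb Z_R\times\mathbb Z_N}\otimes\mathbb C^d,\qquad
B_3\cong A.
\]
Let \(K\) be spanned by the operators
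\[
E_{i\omega}:=\sum_x|\psi_{ix\omega}\rangle\langle x,\omega|,\qquad
D_{x\omega}:=|x,\omega\rangle_{B_3}\langle x,\omega|,
\]
where
\[
|\psi_{ix\omega}\rangle:=\alpha_{ix}|y(i),r+o(i,x)\rangle_{B_1}+\varsigma\,|i,x,r,u\rangle\otimes\varphi_{ix}.
\]
For fixed \(\omega\), the vectors \(\psi_{ix\omega}\) are mutually orthogonal, with squared norms \(Mb_{ix}\). Hence these operators form a column-orthogonal basis of \(K\). For small \(\kappa>0\), the operators
\begin{equation}
\kappa E_{i\omega},\qquad
\Bigl(1-\kappa^2M\sum_ib_{ix}\Bigr)^{1/2}D_{x\omega}
\label{eq:Kraus}
\end{equation}
define a channel whose Kraus operator space is \(K\).

\begin{proposition}\label{prop:Exact}
Let \(s^{(0)},s^{(1)},\ldots\in[\frac12,2]^{\mathcal X}\) satisfy \(\lambda_j:=g(s^{(j)},s^{(j+1)})\in[\frac12,2]\). Suppose that for every \(J\geq1\) there are vectors \(h^{(0)},\ldots,h^{(J)}\), with \(h^{(0)}\) a multiple of \(\one\), such that \((h^{(j)},h^{(j+1)})\) is tangent at \((s^{(j)},s^{(j+1)})\) for all \(j<J\). Then
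\[
\Theta_{\NS}(K)=MR\,\langle\one,s^{(0)}\rangle\prod_{j\geq0}\lambda_j^{-2^{-j-1}}.
\]
\end{proposition}

\begin{IEEEproof}
Put \(\mu_j:=\prod_{l\geq j}\lambda_l^{-2^{j-l-1}}\in[\frac12,2]\), so that \(\mu_j^2\lambda_j=\mu_{j+1}\). The vectors \(\hat s^{(j)}:=\mu_js^{(j)}\) lie in \([\frac14,4]^{\mathcal X}\) and satisfy \(g(\hat s^{(j)},\hat s^{(j+1)})=1\). The vectors \(\hat h^{(j)}:=h^{(j)}/\mu_j\) form tangent pairs along this sequence. We must show that
\begin{equation}
\Theta_{\NS}(K)=MR\,\langle\one,\hat s^{(0)}\rangle.
\label{eq:Normalized}
\end{equation}
For \(s\in\RR^{\mathcal X}\), write \([s]:=\sum_{x,\omega}s_x|x,\omega\rangle\langle x,\omega|\). Fix \(j\) and abbreviate \((s,t):=(\hat s^{(j)},\hat s^{(j+1)})\).

We begin with the lower bound. For \(S_j:=\frac M{2N}[\hat s^{(j)}]\),
\[
\mathcal M(S_j,S_{j+1})
=\frac1{2N}\sum_{i,x,\omega}\frac{s_x^2}{\ell_i(t)}|\psi_{ix\omega}\rangle\langle\psi_{ix\omega}|
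+\frac M{2N}\sum_{x,\omega}\frac{s_x^2}{t_x}D_{x\omega}D_{x\omega}^\dagger.
\]
The sum over \(\varsigma\) removes the terms that connect \(B_1\) and \(B_2\). The block on \(B_1\) is \(\sum_yg_y(s,t)|y\rangle\langle y|\otimes I_R\preceq I\). The block on \(B_2\) is a direct sum of operators \(s_x^2\varphi_{ix}\varphi_{ix}^{\mathsf T}/(N\ell_i(t))\). Since \(|\varphi_{ix}|^2\leq Mb_{ix}\) and \(\ell_i(t)\geq b_{ix}t_x\), this block and the block on \(B_3\) have norm at most \(\frac MN\max_xs_x^2/t_x\leq64M/N\leq1\). So Lemma~\ref{lem:Codes} applies, and \(\Tr S_0\) is the right-hand side of \eqref{eq:Normalized}.

For the upper bound, fix \(J>j\) and let \(\sigma\) belong to the tangent pair \((\hat h^{(j)},\hat h^{(j+1)})\). Explicitly,
\begin{equation}
\hat h^{(j)}_x=\sum_i\sigma_{y(i)}\frac{\alpha_{ix}^2s_x}{\ell_i(t)},\qquad
\hat h^{(j+1)}_x=\sum_i\sigma_{y(i)}\frac{q_i(s)b_{ix}}{\ell_i(t)^2}.
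\label{eq:Explicit}
\end{equation}
Define the density operator \(T:=\frac1R\sum_y\sigma_y|y\rangle\langle y|\otimes I_R\), supported on \(B_1\). For each \(i\) with \(q_i(s)>0\), put
\[
G_{i\omega}:=\sum_x\alpha_{ix}s_x|y(i),r+o(i,x)\rangle\langle x,\omega|,\qquad
v_{i\omega}:=\sqrt{\frac{\sigma_{y(i)}}R}
\begin{pmatrix}\frac{\sqrt{q_i(s)}}{M\ell_i(t)}\kk{E_{i\omega}}\\[1mm]q_i(s)^{-1/2}\kk{G_{i\omega}}\end{pmatrix}.
\]
Write \(\sum_{i,\omega}v_{i\omega}v_{i\omega}^\dagger=\begin{psmallmatrix}F&X\\X^\dagger&Y\end{psmallmatrix}\). Then \(PX=X\). The vectors \(q_i(s)^{-1/2}\kk{G_{i\omega}}\) are orthonormal eigenvectors of \(I_A\otimes T\) with eigenvalues \(\sigma_{y(i)}/R\), so \(Y\preceq I_A\otimes T\). Thus the hypotheses of Lemma~\ref{lem:Step} hold.

The operators \(G_{i\omega}^\dagger E_{i\omega}\) and \(E_{i\omega}^\dagger E_{i\omega}\) are diagonal, with entries \(\alpha_{ix}^2s_x\) and \(Mb_{ix}\) at \(|x,\omega\rangle\). By \eqref{eq:Explicit},
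\[
\Tr_BX=H_j,\qquad\Tr_BF=H_{j+1},\qquad\text{where }H_j:=\frac{[\hat h^{(j)}]}{MR}.
\]
Moreover, \(\hat h^{(J)}\geq0\) and \(\langle\hat h^{(J)},\hat s^{(J)}\rangle=1\) imply \(H_J\preceq\frac4{MR}I\). For any feasible \((S,U)\) for \(\widehat\Upsilon(K^{\otimes n})\), applying Lemma~\ref{lem:Step} with \(j=0,\ldots,J-1\) gives
\[
\frac{\Tr S}{(MR\langle\one,\hat s^{(0)}\rangle)^n}
=\Tr SH_0^{\otimes n}
\leq\left[\Bigl(\frac4{MR}\Bigr)^n\Tr S\right]^{2^{-J}}.
\]
Letting \(J\to\infty\) shows that the left-hand side is at most \(1\). Together with \eqref{eq:Reg}, this proves \eqref{eq:Normalized}.
\end{IEEEproof}

\section{Encoding a Dynamical System in the Capacity}
\label{sec:Encoding}

\begin{definition}\label{def:Switched}
Let \(\Sph\) be the unit sphere of \(\RR^m\). A \emph{switched quadratic system} consists of a nonempty set \(W\subseteq\Sph\), a vector \(\nu\in\mathbb Q^m\), and rational polynomial maps \(f_+,f_-:\RR^m\to\RR^m\) of degree at most two. We require that \(\inf_{w\in W}|\langle\nu,w\rangle|>0\) and that
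\[
f(w):=f_{\operatorname{sgn}\langle\nu,w\rangle}(w)
\]
maps \(W\) into \(W\). A \emph{cost} is a maximum \(c=\max_lc_l\) of finitely many rational affine functions on \(\RR^m\).
\end{definition}

\begin{theorem}\label{thm:Main}
For every switched quadratic system and every cost, there are integers \(k\geq1\) and \(L\geq2\), a rational \(\eta\in(0,1)\) with \(\eta|c|\leq\frac12\) on \(\Sph\), and channels \(\mathcal N_w\), \(w\in\Sph\), between fixed finite-dimensional spaces, with the following properties.

\emph{(i)} The entries of the Kraus operators of \(\mathcal N_w\) are rational affine functions of \(w\). The entries of its Choi support projection are polynomials in \(w\) of degree at most two.

\emph{(ii)} For every \(w\in W\), the Kraus operator space \(K_w\) of \(\mathcal N_w\) satisfies \eqref{eq:Main} with \(\beta=2^{-L}\).
\end{theorem}

We will place the orbit of \(w\) in a ratio system and apply Proposition~\ref{prop:Exact}. The difficulty is to supply tangent pairs with nonnegative multipliers along the whole orbit. We do this by finding a set of normal vectors that is preserved backwards in time.

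\subsection{A Delay Line with a Fold}

Choose a rational \(\delta>0\) and a signed coordinate vector \(w_*\) such that \(\langle\nu,w_*\rangle\geq\delta\) and \(|\langle\nu,w\rangle|\geq\delta\) on \(W\). Let \(O_+\) be the identity, and let \(O_-\) be the reflection in \(\nu^\perp\). For \(z=(z_0,\ldots,z_L)\in(\RR^m)^{L+1}\) and \(a\in\{+,-\}\), set
\[
\Phi_a(z):=(O_az_1,\,z_2,\ldots,z_L,\,f_a(z_1)).
\]
On the set
\[
Z:=\{z\in\Sph\times W^L:\langle\nu,z_0\rangle\geq\delta\},
\]
put \(a(z):=\operatorname{sgn}\langle\nu,z_1\rangle\) and \(\Phi(z):=\Phi_{a(z)}(z)\). Then \(\Phi(Z)\subseteq Z\). For \(w\in W\) and \(z(w):=(w_*,w,\ldots,w)\),
\begin{equation}
\bigl(\Phi^j(z(w))\bigr)_1=f^{\lfloor j/L\rfloor}(w).
\label{eq:Delay}
\end{equation}
The delay lets the factor \(\frac12\) in \eqref{eq:Tangent} overcome any expansion of \(f\). The folded block \(z_0\) makes the constraints of the wrong branch slack.

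\begin{lemma}\label{lem:Delay}
For sufficiently large \(L\), there are a rational quadratic polynomial \(V\) that vanishes on \(\Sph^{L+1}\), a rational polytope \(\mathcal C\subset(\RR^m)^{L+1}\), and a compact convex set \(\mathcal C'\) in its interior, with the following property. For \(p\in\mathcal C\) and \(a\in\{+,-\}\), the polynomial \(Q_{a,p}(z):=V(z)+\langle p,\Phi_a(z)\rangle\) satisfies:

\emph{(i)} \(V\) and \(Q_{a,p}\) have positive definite Hessians;

\emph{(ii)} \(Q_{a,p}(z)\leq\langle p,\Phi(z)\rangle\) for \(z\in Z\), with equality if \(a=a(z)\);

\emph{(iii)} \(\frac12\nabla Q_{a,p}(z)\in\mathcal C'\) for \(z\in Z\).
\end{lemma}

\begin{IEEEproof}
Put \(\rho_i:=(m+3)(3/4)^{i-1}\) and
\begin{align*}
V(z)&:=(|z_0|^2-1)+(|z_1|^2-1)+\sum_{i=2}^L\frac{\rho_i}6(|z_i|^2-1),\\
\mathcal C&:=\{p:\|p_0\|_\infty\leq2,\ \langle\nu,p_0\rangle\geq\delta/2,\ \|p_i\|_\infty\leq\rho_i\ (i\geq1)\},\\
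\mathcal C'&:=\{p:\|p_0\|_\infty\leq1,\ \langle\nu,p_0\rangle\geq\delta,\ \|p_1\|_\infty\leq m+2,\ \|p_i\|_\infty\leq\tfrac56\rho_i\ (i\geq2)\}.
\end{align*}
Note that \(\rho_L\to0\) as \(L\to\infty\).

The only nonlinear part of \(\langle p,\Phi_a(z)\rangle\) is \(\langle p_L,f_a(z_1)\rangle\). It perturbs the Hessian of \(|z_1|^2\) by \(O(\rho_L)\), which proves (i).

Equality in (ii) holds for \(a=a(z)\) because \(V\) vanishes on \(Z\). For the other sign,
\[
\langle p,\Phi(z)-\Phi_a(z)\rangle
=\frac{2|\langle\nu,z_1\rangle|\,\langle\nu,p_0\rangle}{|\nu|^2}+\langle p_L,f(z_1)-f_a(z_1)\rangle
\geq\frac{\delta^2}{|\nu|^2}-O(\rho_L)>0.
\]

Finally, the blocks of \(\frac12\nabla Q_{a,p}(z)\) are
\[
z_0,\qquad
z_1+\tfrac12O_ap_0+\tfrac12Df_a(z_1)^{\mathsf T}p_L,\qquad
\tfrac16\rho_iz_i+\tfrac12p_{i-1}\quad(2\leq i\leq L).
\]
Block \(0\) meets its conditions by the definition of \(Z\). Block \(1\) has maximum norm at most \(1+\sqrt m+O(\rho_L)\leq m+2\). Block \(i\geq2\) has maximum norm at most \((\frac16+\frac23)\rho_i\). This proves (iii).
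\end{IEEEproof}

\subsection{Diagonal Coordinates}

The numerators of a ratio system are diagonal forms, so we pass to redundant coordinates. Fix \(L\geq2\) as in Lemma~\ref{lem:Delay}. Let \(\mathcal Q\) be the finite set consisting of the polynomials \(Q_{a,p}\), with \(p\) a vertex of \(\mathcal C\), and the polynomials \(V(z)+c_l(z_1)\).

\begin{lemma}\label{lem:Diagonal}
There are an integer \(\mu\) and a finite list \(\Xi\) of at least two rational vectors, with \(\sum_{\xi\in\Xi}\xi=0\) and \(|\langle\xi,z\rangle|\leq\frac1{10}\) on \(\Sph^{L+1}\), such that every rational convex combination \(Q\) of members of \(\mathcal Q\) satisfies a polynomial identity
\begin{equation}
Q(z)=\gamma_0+\sum_{\xi\in\Xi}\gamma_\xi(1+\langle\xi,z\rangle)^2
\label{eq:Diagonal}
\end{equation}
with rational coefficients and \(\gamma_\xi\in[2/\mu,\mu/2]\) for all \(\xi\in\Xi\).
\end{lemma}

\begin{IEEEproof}
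It suffices to treat \(Q\in\mathcal Q\). Let \(A_Q\) be the quadratic part of \(Q\), which is positive definite, and put \(\bar A:=\sum_QA_Q\). Take a rational \(\tau>0\) such that every \(A_Q-\tau\bar A\) is positive definite. By (F1), each of these forms is a sum of squares \(\langle\xi,z\rangle^2\) with rational \(\xi\). Let \(\Xi_0\) list all the vectors used.

The sum of all these squares is \((1-\tau|\mathcal Q|)\bar A\) and is positive definite. So \(\Xi_0\) spans the space, and
\[
Q(z)=Q(0)+\sum_{\xi\in\Xi_0}\bigl(u_\xi\langle\xi,z\rangle^2+u'_\xi\langle\xi,z\rangle\bigr)
\]
with rational coefficients and every \(u_\xi>0\). Now use the identity
\[
ux^2+u'x=\sum_\pm\Bigl(\frac u{2r^2}\pm\frac{u'}{4r}\Bigr)(1\pm rx)^2-\frac u{r^2}.
\]
For a small rational \(r>0\), the list \(\Xi:=(\pm r\xi)_{\xi\in\Xi_0}\) meets the stated conditions and all coefficients \(\gamma_\xi\) are positive. Take \(\mu\) large.
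\end{IEEEproof}

Put \(\mathcal X:=\{0\}\sqcup\Xi\), and define \(\iota(z)\in\RR^{\mathcal X}\) by \(\iota(z)_0:=1\) and \(\iota(z)_\xi:=1+\langle\xi,z\rangle\). For \(\zeta\in\RR^\Xi\), let \(\pi(\zeta):=\sum_\xi\zeta_\xi\,\xi\). Set
\[
\mathcal B:=\{\zeta\in[1/\mu,\mu]^\Xi:\pi(\zeta)\in\mathcal C\},\qquad
\mathcal B_0:=\{\zeta\in[1.8/\mu,0.55\mu]^\Xi:\pi(\zeta)\in\mathcal C'\}.
\]
Then \(\mathcal B\) is a rational polytope, and \(\mathcal B_0\) is a compact convex subset of its interior.

For rational \(p\in\mathcal C\), the polynomial \(Q_{a,p}\) has a representation \eqref{eq:Diagonal}, because it is affine in \(p\). Differentiating that identity shows that \(\pi\) maps \((\gamma_\xi\iota(z)_\xi)_\xi\) to \(\frac12\nabla Q_{a,p}(z)\). By Lemma~\ref{lem:Delay}(iii),
\begin{equation}
\bigl(\gamma_\xi\,\iota(z)_\xi\bigr)_{\xi\in\Xi}\in\mathcal B_0\qquad\text{for all }z\in Z.
\label{eq:Trap}
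\end{equation}
In particular, \(\mathcal B_0\) is nonempty. Fix a compact neighbourhood \(\mathcal B_1\) of \(\mathcal B_0\) inside the interior of \(\mathcal B\).

For each sign \(a\) and each vertex \(\zeta\) of \(\mathcal B\), fix a coefficient vector \(\gamma^{a,\zeta}\in\mathbb Q^{\mathcal X}\) that represents \(Q_{a,\pi(\zeta)}\) in \eqref{eq:Diagonal}. Likewise, let \(\gamma^l\) represent \(V(z)+c_l(z_1)\).

\subsection{The Ratio System and Its Tangent Pairs}

All data so far are now fixed. Let \(\epsilon>0\) be a sufficiently small rational number. The constants in the \(O(\cdot)\) terms below are uniform over \(\Sph^{L+1}\) and \(\mathcal B\). Define
\[
\ell_\zeta(t):=t_0+\epsilon\sum_{\xi}\zeta_\xi(t_\xi-t_0),\quad
q_{a,\zeta}(s):=s_0^2+\epsilon\sum_{x}\gamma^{a,\zeta}_xs_x^2,\quad
q_l(s):=s_0^2+\epsilon\sum_{x}\gamma^l_xs_x^2.
\]
The form \(\ell_\zeta\) is defined for all \(\zeta\in\RR^\Xi\) and is affine in \(\zeta\). For \(z\in\Sph^{L+1}\),
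\begin{equation}
\begin{gathered}
\ell_\zeta(\iota(z))=1+\epsilon\langle\pi(\zeta),z\rangle,\qquad\ell_{\one}(\iota(z))=1,\\
q_{a,\zeta}(\iota(z))=1+\epsilon Q_{a,\pi(\zeta)}(z),\qquad q_l(\iota(z))=1+\epsilon c_l(z_1).
\end{gathered}
\label{eq:Values}
\end{equation}
Define a starting point by \(s^*_0:=\frac12\) and \(s^*_\xi:=2\), and put \(q_*(s):=\langle\one,s^*\rangle^{-1}\sum_xs_x^2/s^*_x\).

For \(w\in\Sph\), the functions \(g_y\) of our ratio system are
\begin{align}
g_{a,\zeta,l}(s,t)&:=(1-\epsilon)\frac{q_{a,\zeta}(s)}{\ell_\zeta(t)}+\epsilon\frac{q_l(s)}{\ell_{\one}(t)},
\label{eq:Running}\\
g_{*,\zeta}(s,t)&:=\ell_\zeta\bigl(\iota(z(w))\bigr)\frac{q_*(s)}{\ell_\zeta(t)},
\label{eq:Starting}
\end{align}
where \(a\) is a sign, \(\zeta\) is a vertex of \(\mathcal B\), and \(l\) indexes the pieces of the cost. All numerators and denominators have positive rational coefficients for small \(\epsilon\), apart from the positive prefactor in \eqref{eq:Starting}. That prefactor is the only place where \(w\) enters.

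\begin{lemma}\label{lem:Running}
Let \(z\in Z\), \(s:=\iota(z)\), and \(t:=\iota(\Phi(z))\). Then \(g(s,t)=1+\epsilon^2c(z_1)\). For every \(\zeta'\in\mathcal B_1\), there is \(\zeta''\in\mathcal B_1\) such that
\[
\bigl(\ell_{\zeta''}/\ell_{\zeta''}(s),\ \ell_{\zeta'}/\ell_{\zeta'}(t)\bigr)
\]
is tangent at \((s,t)\).
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:Values} and Lemma~\ref{lem:Delay}(ii), we have \(q_{a,\zeta}(s)\leq\ell_\zeta(t)\), with equality for \(a=a(z)\). Hence \(g_{a,\zeta,l}(s,t)\leq1+\epsilon^2c_l(z_1)\), with equality for that sign. Since \(|\Xi|\geq2\),
\[
q_*(s)\leq\frac{2+0.605|\Xi|}{0.5+2|\Xi|}\leq\frac34,
\]
so \(g_{*,\zeta}(s,t)\leq\frac34+O(\epsilon)\). Therefore \(g(s,t)=\lambda:=1+\epsilon^2c(z_1)\). Fix \(a:=a(z)\) and an \(l\) with \(c_l(z_1)=c(z_1)\). Then \(g_{a,\zeta,l}(s,t)=\lambda\) for every vertex \(\zeta\).

We choose \(\sigma\) on these functions. Put
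\[
u:=\frac\lambda{\ell_{\zeta'}(t)},\qquad v:=\epsilon q_l(s),\qquad
\bar\zeta:=\frac{u\zeta'-v\one}{u-v}.
\]
Since \(u=1+O(\epsilon)\) and \(v=O(\epsilon)\), the point \(\bar\zeta=\zeta'+O(\epsilon)\) lies in \(\mathcal B\). It satisfies \((u-v)\ell_{\bar\zeta}=u\ell_{\zeta'}-v\ell_{\one}\). Evaluating at \(t\) gives \((u-v)\ell_{\bar\zeta}(t)=\lambda-v=1-\epsilon\).

Write \(\bar\zeta=\sum_\zeta\tau_\zeta\,\zeta\) as a convex combination of vertices. The numbers \(\sigma_\zeta:=\tau_\zeta\ell_\zeta(t)/\ell_{\bar\zeta}(t)\) form a probability vector, and
\begin{equation}
\sum_\zeta\sigma_\zeta\frac{\ell_\zeta}{\ell_\zeta(t)}=\frac{\ell_{\bar\zeta}}{\ell_{\bar\zeta}(t)}.
\label{eq:Mix}
\end{equation}
Consequently,
\[
-\sum_\zeta\sigma_\zeta\nabla_tg_{a,\zeta,l}
=(1-\epsilon)\frac{\ell_{\bar\zeta}}{\ell_{\bar\zeta}(t)}+v\ell_{\one}
=(u-v)\ell_{\bar\zeta}+v\ell_{\one}
=\lambda\frac{\ell_{\zeta'}}{\ell_{\zeta'}(t)}.
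\]
This is the second equation in \eqref{eq:Tangent}. The first defines \(h\) by
\[
\lambda h=\sum_\zeta\sigma_\zeta\frac{1-\epsilon}{2\ell_\zeta(t)}\nabla q_{a,\zeta}(s)+\frac\epsilon2\nabla q_l(s).
\]
Its coordinates are
\[
h_0=1+O(\epsilon),\qquad h_\xi=\epsilon\hat\zeta_\xi+O(\epsilon^2),\qquad
\text{where }\hat\zeta_\xi:=\sum_\zeta\sigma_\zeta\gamma^{a,\zeta}_\xi s_\xi.
\]
By \eqref{eq:Trap} and convexity, \(\hat\zeta\in\mathcal B_0\). Put \(\zeta''_\xi:=h_\xi/(\epsilon\langle h,\one\rangle)\). Then \(h=\langle h,\one\rangle\ell_{\zeta''}\), and \(\zeta''=\hat\zeta+O(\epsilon)\) lies in \(\mathcal B_1\). Finally, \(\langle h,s\rangle=1\) gives \(h=\ell_{\zeta''}/\ell_{\zeta''}(s)\).
\end{IEEEproof}

\begin{lemma}\label{lem:Starting}
Let \(t:=\iota(z(w))\). Then \(g(s^*,t)=1\), and for every \(\zeta'\in\mathcal B\) the pair \(\bigl(\one/\langle\one,s^*\rangle,\ \ell_{\zeta'}/\ell_{\zeta'}(t)\bigr)\) is tangent at \((s^*,t)\).
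\end{lemma}

\begin{IEEEproof}
At \((s^*,t)\), the functions \eqref{eq:Running} equal \(\frac14+O(\epsilon)\) and the functions \eqref{eq:Starting} equal \(1\). The latter satisfy \(\frac12\nabla_sg_{*,\zeta}=\one/\langle\one,s^*\rangle\) and \(-\nabla_tg_{*,\zeta}=\ell_\zeta/\ell_\zeta(t)\). Choose \(\sigma\) as in \eqref{eq:Mix}, with \(\bar\zeta=\zeta'\).
\end{IEEEproof}

\subsection{Completion of the Construction}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:Main}]
We first arrange (i). The prefactor in \eqref{eq:Starting} is a rational affine function \(e_0+\langle e,w\rangle\), with \(e_0=1+O(\epsilon)\) and \(e=O(\epsilon)\). On \(\Sph\) it equals \(\frac{e_0}2(1+|w|^2)+\langle e,w\rangle\), which is a positive definite quadratic form in \((1,w)\). By (F1), every numerator coefficient is therefore a sum of squares of rational affine functions on \(\Sph\).

Split each ratio into several ratios with the same denominator, so that each numerator coefficient is a single square \(\alpha_{ix}(w)^2\), possibly zero. This leaves the functions \(g_y\) unchanged and fixes \(\mathcal I\) and \(R\). The numbers \(b_{ix}\) are rational and independent of \(w\).

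Define the rational number \(M\) by \(MR\langle\one,s^*\rangle=2^k\), where \(k\) is a large integer. Then \(\frac12Mb_{ix}(1+|w|^2)-\alpha_{ix}(w)^2\) is a positive definite form in \((1,w)\). So (F1) provides rational affine vectors \(\varphi_{ix}(w)\) that satisfy \eqref{eq:Private} on \(\Sph\). In \eqref{eq:Kraus}, take \(\kappa\) rational, and use the four-square theorem to replace each multiple of \(D_{x\omega}\) by four rational multiples. This defines \(\mathcal N_w\). The vectors \(\kk{E_{i\omega}}\) and \(\kk{D_{x\omega}}\) are orthogonal and affine in \(w\), with norms independent of \(w\). Hence the support projection has degree at most two.

For (ii), let \(w\in W\) and \(\eta:=\epsilon^2\). Put \(s^{(0)}:=s^*\) and \(s^{(j+1)}:=\iota(\Phi^j(z(w)))\) for \(j\geq0\). These vectors lie in \([\frac12,2]^{\mathcal X}\). Lemmas~\ref{lem:Running} and~\ref{lem:Starting}, with \eqref{eq:Delay}, give
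\[
\lambda_0=1,\qquad\lambda_{j+1}=1+\eta\,c\bigl(f^{\lfloor j/L\rfloor}(w)\bigr)\in[\tfrac12,2].
\]
Given \(J\geq1\), pick any \(\zeta'\in\mathcal B_1\) and set \(h^{(J)}:=\ell_{\zeta'}/\ell_{\zeta'}(s^{(J)})\). Repeated use of Lemma~\ref{lem:Running} produces \(h^{(J-1)},\ldots,h^{(1)}\), and Lemma~\ref{lem:Starting} produces \(h^{(0)}\), a multiple of \(\one\). Proposition~\ref{prop:Exact} now yields
\[
C_{0,\NS}(K_w)=k-\sum_{j\geq0}2^{-j-2}\log_2\lambda_{j+1}.
\]
Since \(\sum_{j=nL}^{nL+L-1}2^{-j-2}=\frac12(1-\beta)\beta^n\), this is \eqref{eq:Main}.
\end{IEEEproof}

\section{Limits of Semidefinite Programming Bounds}
\label{sec:Limits}

\subsection{A Counter on a Sphere}

We store a counter value \(n\) as an angle of order \(2^{-n}\).

\begin{lemma}\label{lem:Counter}
There are subsets \(U_0,U_1,\ldots\) of the unit sphere of \(\RR^6\), rational quadratic maps \(\operatorname{inc}\) and \(\operatorname{dec}\), a rational point \(v_*\), and a rational number \(\chi\), such that
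\[
\operatorname{inc}^n(v_*)\in U_n,\qquad\operatorname{dec}(U_{n+1})\subseteq U_n\qquad(n\geq0).
\]
For \(u=(u_0,\ldots,u_5)\), the number \(u_0-\chi\) is negative on \(U_0\), positive on every other \(U_n\), and bounded away from zero on their union.
\end{lemma}

\begin{IEEEproof}
For a unit vector \(v\), let \(\theta(v):=\arccos v_0\) be its angle to \(e:=(1,0,\ldots,0)\). With \(p:=(3,3,2,1,1)\), the rational matrix \(O:=I_5-pp^{\mathsf T}/12\) is orthogonal and has \(O_{11}=\frac14\). Define
\[
\operatorname{dec}(u):=2u_0u-e,\qquad
\operatorname{inc}(v):=\bigl(1-2v_1^2,\ 2v_1\,O(v_0,v_2,v_3,v_4,v_5)\bigr).
\]
Both maps preserve the sphere, and \(\operatorname{dec}\) doubles every angle \(\theta\leq\pi/2\).

Let \(v^{(0)}:=\frac1{10001}(9999,200,0,0,0,0)\) and \(v^{(n+1)}:=\operatorname{inc}(v^{(n)})\). Put \(t_n:=v^{(n)}_1\), and let \(r_n\) be the norm of the last five coordinates of \(v^{(n)}\). If \(v^{(n)}_0\geq0\), then
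\[
t_{n+1}=\tfrac12t_n(1+e_n),\qquad|e_n|\leq(1-v^{(n)}_0)+4r_n\leq5r_n,\qquad r_{n+1}\leq2|t_n|.
\]
We claim that \(v^{(n)}_0>0\), \(0<t_n\leq(2/3)^nt_0\), and \(r_n\leq3(2/3)^nt_0\) for all \(n\). This holds for \(n=0\). If it holds for \(n\), then \(t_0<1/45\) gives \(|e_n|\leq\frac13(2/3)^n\), and the claim for \(n+1\) follows.

The product \(\prod_n(1+e_n)\) therefore converges to a positive number. Since \(\theta(v^{(n+1)})=2\arcsin t_n\), the sequence \(2^n\theta(v^{(n)})\) has a limit \(\theta_\infty>0\). For large \(n_0\), put \(v_*:=v^{(n_0)}\), \(\theta_*:=2^{-n_0}\theta_\infty<1\), and
\[
U_n:=\{u:|u|=1,\ 0.9\,\theta_*\leq2^n\theta(u)\leq1.1\,\theta_*\}.
\]
Both inclusions then hold. Take a rational \(\chi\) strictly between \(\cos(0.9\,\theta_*)\) and \(\cos(0.55\,\theta_*)\).
\end{IEEEproof}

\subsection{Undecidability in Fixed Dimension}

\begin{theorem}\label{thm:Halting}
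There are an integer \(k\), rationals \(\beta,\eta\in(0,1)\), and a computable sequence of channels with rational Kraus operators and fixed input and output dimensions, whose Kraus operator spaces satisfy
\[
C_{0,\NS}(K_n)=k-\tfrac12\,\beta^{\,T(n)}\log_2(1+\eta).
\]
Here \(T(n)\in\mathbb N\cup\{\infty\}\) is the running time of a fixed machine on input \(n\), we set \(\beta^\infty:=0\), and \(\{n:T(n)<\infty\}\) is undecidable. In particular, it is undecidable whether \(C_{0,\NS}(K_n)\geq k\).
\end{theorem}

\begin{IEEEproof}
Consider machines with finitely many states and two counters \((i,j)\). In each step, depending on the state and on whether \(i=0\), the machine changes state and performs one of four operations:
\[
\text{do nothing},\qquad i\leftarrow i-1\ \ (\text{only if }i>0),\qquad j\leftarrow j+1,\qquad(i,j)\leftarrow(j,0).
\]
Once in its halting state, it stays there and does nothing.

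Such a machine can simulate the machine of (F3). Following Minsky, store the counter values \((a,b)\) as \((i,j)=(2^a3^b,0)\). Each instruction then multiplies by \(p\in\{2,3\}\), divides by \(p\), or tests divisibility by \(p\). To execute it, count \(i\) down to zero while increasing \(j\) at rate \(p\), \(1/p\), or \(1\), respectively. Keep the number of decrements modulo \(p\) in the state, and finish with the fourth operation. Let \(T(n)\) be the running time of this machine from \((2^n,0)\).

Let \(e_q\) be a standard basis vector for each state \(q\). Represent the configuration \((q,i,j)\) by the unit vectors
\[
w=e_q\otimes\tfrac12(u,v,1,1),\qquad u\in U_i,\quad v=\operatorname{inc}^j(v_*),
\]
and let \(W\) be the set of all representatives. By Lemma~\ref{lem:Counter}, the four operations are realized by sending \((u,v)\) to
\[
(u,v),\qquad(\operatorname{dec}(u),v),\qquad(u,\operatorname{inc}(v)),\qquad(v,v_*).
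\]
Using a constant coordinate to homogenize, write each operation as a rational homogeneous quadratic map of the block \(\frac12(u,v,1,1)\in\RR^{14}\). Such a map sends a zero block to zero.

For \(w=\sum_qe_q\otimes w_q\), put \(f_\pm(w):=\sum_qe_{q_\pm}\otimes H_{q,\pm}(w_q)\). Here \(q_+\) and \(H_{q,+}\) are the next state and the operation when \(i>0\), while \(q_-\) and \(H_{q,-}\) are those when \(i=0\). On \(W\), the quantity \(u_0-\chi\) is a rational linear function \(\langle\nu,w\rangle\). We obtain a switched quadratic system that follows the machine step by step.

Let \(c(w)\) be twice the last coordinate of the block of the halting state. On \(W\), this is the indicator of that state. The initial configuration has a computable rational representative \(w_n\), with \(u=\operatorname{inc}^{2^n}(v_*)\). Apply Theorem~\ref{thm:Main} and put \(K_n:=K_{w_n}\). The terms of \eqref{eq:Main} vanish before time \(T(n)\), and the rest form a geometric series.
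\end{IEEEproof}

\begin{corollary}\label{cor:NoSDP}
Let \(\Psi\geq\Theta_{\NS}\) be a channel parameter. Suppose that an algorithm, given rational Kraus operators, outputs an SDP with algebraic data and value \(\Psi\). Then
\[
\Theta_{\NS}(K_n)<2^k\leq\Psi(K_n)
\]
for infinitely many of the channels in Theorem~\ref{thm:Halting}.
\end{corollary}

\begin{IEEEproof}
By (F2), the set \(\{n:\Psi(K_n)<2^k\}\) is decidable. It is contained in the undecidable set \(\{n:\Theta_{\NS}(K_n)<2^k\}\). So the difference of the two sets is infinite.
\end{IEEEproof}

The SDP in Corollary~\ref{cor:NoSDP} need not be multiplicative, and its size may depend on the entries of the channel as well as on its dimensions.

\subsection{Nonexistence of a Single-Letter Formula}

Take \(m=3\), \(\nu=(1,0,0)\), and the circle \(W\) of points
\[
w(\tau):=\bigl(\tfrac35,\ \tfrac45\cos2\pi\tau,\ \tfrac45\sin2\pi\tau\bigr),\qquad\tau\in\RR/\mathbb Z.
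\]
The map \(f_\pm(w):=(w_1,\frac54(w_2^2-w_3^2),\frac52w_2w_3)\) sends \(w(\tau)\) to \(w(2\tau)\). Let \(c(w):=\max\{0,\frac52w_2-1\}\). Theorem~\ref{thm:Main} gives channels whose Kraus operators are affine in \((\cos2\pi\tau,\sin2\pi\tau)\). Their Kraus operator spaces \(K(\tau)\) satisfy
\begin{equation}
\begin{gathered}
C_{0,\NS}(K(\tau))=k-\frac{1-\beta}2\sum_{n\geq0}\beta^n\phi(2^n\tau),\\
\phi(\tau):=\log_2\bigl(1+\eta\max\{0,2\cos2\pi\tau-1\}\bigr).
\end{gathered}
\label{eq:Circle}
\end{equation}
From now on, \(k,L,\beta,\eta\) are the constants of this family.

\begin{theorem}\label{thm:Corners}
The function \(\tau\mapsto C_{0,\NS}(K(\tau))\) is Lipschitz and fails to be differentiable on a dense set. If \(\Psi\) is a single-letter formula in the sense of Section~\ref{subsec:Facts}, then
\[
\{\tau:\Psi(K(\tau))=\Theta_{\NS}(K(\tau))\}
\]
is nowhere dense. The same holds with \(C_{0,\NS}\) in place of \(\Theta_{\NS}\).
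\end{theorem}

\begin{IEEEproof}
The function \(\phi\) is Lipschitz. It is differentiable except at \(\pm\frac16+\mathbb Z\), where its right derivative exceeds its left derivative. Since \(2\beta\leq\frac12\), the series in \eqref{eq:Circle} is Lipschitz, and its one-sided derivatives may be computed term by term. All derivative jumps of the terms have the same sign, so they cannot cancel. Hence the capacity is not differentiable at any \(\tau\) with \(2^n\tau\in\frac16+\mathbb Z\) for some \(n\). These points are dense.

On each open half circle, \(\cos2\pi\tau\) is a smooth coordinate in which the Choi operator is semialgebraic. By (F4), \(\Psi(K(\tau))\) is continuously differentiable outside a finite set. On each remaining open arc, the set of agreement is relatively closed, and by the first part it contains no interval.
\end{IEEEproof}

In particular, every single-letter upper bound on \(\Theta_{\NS}\) is strict on a dense open subset of this circle.

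\subsection{The Size Needed for a Given Accuracy}

Consider a program that minimizes or maximizes \(c_0+\sum_{i=1}^vc_ix_i\) over \(x\in\RR^v\), subject to \(A_0+\sum_{i=1}^vx_iA_i\succeq0\), with Hermitian matrices of order \(d\). We say that it has \emph{format} \((v,d,D)\) if its data are polynomials of degree at most \(D\) in \((\cos2\pi\tau,\sin2\pi\tau)\), where \(D\geq1\) and the coefficients are arbitrary. By Theorem~\ref{thm:Main}(i), this covers all data of degree at most \(D/2\) in the entries of \(P\), of the Choi operator, or of the Kraus operators. The program is \emph{\(\eps\)-accurate} if its value \(\Psi(\tau)\) satisfies \(|\log_2\Psi(\tau)-C_{0,\NS}(K(\tau))|\leq\eps\) for all \(\tau\).

\begin{theorem}\label{thm:Size}
For the family \eqref{eq:Circle} and \(0<\eps\leq\frac12\), every \(\eps\)-accurate program of format \((v,d,D)\) satisfies
\[
(v+2)\log_2(10d^2D)\geq\frac1{2L}\log_2\frac1\eps-O(1).
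\]
Conversely, there is an \(\eps\)-accurate upper bound for this family with \(D=1\) and \(v,d=O(\log(1/\eps))\). The implied constants depend only on the family.
\end{theorem}

\begin{IEEEproof}
For \(J\geq1\), put \(\eps_J:=\frac16\beta^{2J}\log_2(1+\eta)\), and suppose that \(\eps\leq\eps_J\). At a grid point \(\tau\in4^{-J}\mathbb Z\), we have \(\phi(2^n\tau)=\log_2(1+\eta)\) for all \(n\geq2J\). So the capacity there is at most \(k-3\eps_J\).

If all base-four digits of \(\tau\) lie in \(\{1,2\}\), then every \(4^n\tau\) lies in \([\frac13,\frac5{12}]\cup[\frac7{12},\frac23]\) modulo \(1\). Hence every \(2^n\tau\) lies in \([\frac16,\frac56]\), where \(\phi\) vanishes, and the capacity equals \(k\). Mark \(2^J\) such points with distinct first \(J\) digits. Any two consecutive marked points have a grid point between them.

Let \(\lambda:=2^{k-3\eps_J/2}\). Then \(\Psi<\lambda\) at the grid points and \(\Psi>\lambda\) at the marked points. Consider the set of all \((\cos2\pi\tau,\sin2\pi\tau,x)\in\RR^{v+2}\) such that \(x\) is feasible and its objective value is at most \(\lambda\) for a minimization, or at least \(\lambda\) for a maximization. Its projection to the circle contains one of the two families of points and avoids the other. So it has at least \(2^J\) connected components.

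A Hermitian matrix is positive semidefinite exactly when the \(d\) elementary symmetric functions of its eigenvalues are nonnegative. Our set is therefore defined by polynomial inequalities whose degrees sum to at most \((d^2+1)(D+1)+4\leq8d^2D\). By (F5), \(2^J\leq(10d^2D)^{v+2}\). The largest \(J\) with \(\eps\leq\eps_J\) gives the lower bound. If there is no such \(J\), the \(O(1)\) term covers the claim.

For the converse, use the ratio system of the family and the notation of Proposition~\ref{prop:Exact}. Maximize \(MR\langle\one,u^{(0)}\rangle\) over \(u^{(0)},\ldots,u^{(J)}\in[0,4]^{\mathcal X}\) and real numbers \(r^{(j)}_{ix}\), subject to
\[
\begin{pmatrix}r^{(j)}_{ix}&\alpha_{ix}u^{(j)}_x\\\alpha_{ix}u^{(j)}_x&\ell_i(u^{(j+1)})\end{pmatrix}\succeq0,\qquad
\sum_{i:\,y(i)=y}\ \sum_xr^{(j)}_{ix}\leq1\qquad(j<J).
\]
This program has \(D=1\) and \(v,d=O(J)\). The choice \(u^{(j)}=\hat s^{(j)}\) is feasible, so by \eqref{eq:Normalized} the value is at least \(\Theta_{\NS}\). For any feasible point, \eqref{eq:Explicit} and Cauchy--Schwarz give
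\[
\langle\hat h^{(j)},u^{(j)}\rangle
\leq\sum_{i,x}\sigma_{y(i)}\frac{|\alpha_{ix}|\hat s^{(j)}_x}{\ell_i(\hat s^{(j+1)})}\sqrt{r^{(j)}_{ix}\,\ell_i(u^{(j+1)})}
\leq\langle\hat h^{(j+1)},u^{(j+1)}\rangle^{1/2}.
\]
Since \(u^{(J)}\leq16\hat s^{(J)}\) coordinatewise, \(\langle\hat h^{(J)},u^{(J)}\rangle\leq16\). The value is thus at most \(16^{2^{-J}}\Theta_{\NS}\). Take \(J:=\lceil\log_2(4/\eps)\rceil\).
\end{IEEEproof}

For bounded \(D\), the least size \(v+d\) of an \(\eps\)-accurate program for this family is therefore \(\Omega(\log(1/\eps)/\log\log(1/\eps))\) and \(O(\log(1/\eps))\) as \(\eps\to0\).

\end{document}
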